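# An elementary proof of the general convergence theorem for Reinforcement Learning in the continuous case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Munos showed that a Reinforcement Learning (RL) algorithm converges to the value function of a continuous control problem if it is a "weak" contraction with respect to a convergent approximation scheme. His proof combines a case analysis of the iteration error with the convergence of the scheme, which is imported from the theory of viscosity solutions.

We replace the case analysis by a single subtraction, which gives the full theorem with an explicit bound. We then prove the convergence of the finite-difference scheme directly, using only the inequalities of Gronwall and Doob. The same argument gives the continuity of the value function and the convergence of Munos's model-based algorithm.

## 1 Introduction

This paper gives a simpler proof of the main result of [Mun98] (Theorem 4 there). That result concerns three functions: the value function $V$ of a continuous problem, the solution $V^\delta$ of a scheme of resolution $\delta$, and the values $V_n^\delta$ computed by an RL algorithm. Two errors have to be controlled.

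The first is $V_n^\delta-V^\delta$. In [Mun98] it is compared with a threshold, and is shown to decrease above the threshold and to remain trapped below it. No cases are needed: *after subtraction of a constant, the weak contraction inequality is an ordinary contraction inequality.* This device is classical in approximate value iteration (see [BT96] and [Ber18, Section 2.3.1]), and we claim no novelty for it.

The second is $V^\delta-V$. Its convergence is formally a hypothesis of the theorem, but the difficulty lies there. The proof in [Mun98] obtains it from the theorem of Barles and Souganidis [BS91] and a strong comparison principle for viscosity solutions [Bar94]. The later account [Mun00] also uses viscosity solutions. The probabilistic method of [KD92] uses weak convergence of processes, and trajectories tangent to the boundary are a known obstacle to it (see [SY07]).

Our contribution is to replace these theories by one elementary lemma: *a control can be corrected so that its reinforcement is insensitive to small errors in detecting the exit.* This lemma gives both the upper and the lower bound on $V^\delta$. No Hamilton-Jacobi-Bellman equation, relaxed control or prior regularity of $V$ is needed.

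The ingredients have precedents. The inward correction is Soner's idea [Son86], and corrections of this kind are applied to Euler schemes in [BCL07] and [Rie15]. The comparison of different notions of exit time appears in [BP88]. Local consistency comes from [KD92], and the martingale estimate is in the style of [Kur70].

*Section 2* sets out the control problem and the scheme. *Section 3* contains the general theorem with its complete proof, followed by the model-based example. *Appendix A* proves the convergence of the scheme and of the example together.

## 2 The Control Problem and its Discretization

Let $O\subset\mathbb R^d$ be open and bounded, let $U$ be a compact metric space, and let $0<\gamma<1$. Given $x\in O$ and a measurable control $u$ with values in $U$, let $x_u$ solve $\dot x_u=f(x_u,u)$ with $x_u(0)=x$. Stopping at time $s$ earns

$$J(u,s)=\int_0^s\gamma^t r(x_u(t),u(t))\,dt+\gamma^sR(x_u(s)).$$

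The last term is omitted if $s=\infty$.

### 2.1 The Value Function

Let $\sigma_u$ be the exit time of $x_u$ from $\bar O$. The *value function* is $V(x)=\sup_u J(u,\sigma_u)$. The following hypotheses are those of [Mun98], with the usual continuity in $u$ made explicit.

**Hypotheses 1.** The functions $f$ and $r$ are bounded, continuous, and Lipschitz in the state uniformly in the control. The function $R$ is Lipschitz, and $\partial O$ is $\mathcal C^2$.

We extend the data to $\mathbb R^d$ with the same properties and with $R$ bounded.

**Hypothesis 2.** At each $y\in\partial O$, with outward normal $\vec n(y)$, neither $\min_u f(y,u)\cdot\vec n(y)$ nor $\max_u f(y,u)\cdot\vec n(y)$ is zero.

### 2.2 Convergent Schemes

A scheme provides, for each $\delta$, a finite grid $\Sigma^\delta\subset O$, a finite frontier $\partial\Sigma^\delta$, and a function $V^\delta$ on their union. Write $\|\cdot\|_\Xi$ for the supremum norm on $\Xi$. The scheme is *convergent* if

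$$\lim_{\delta\downarrow0}\|V^\delta-V\|_{\Sigma^\delta\cap\Omega}=0\quad\text{for every compact }\Omega\subset O.\tag{1}$$

**The finite-difference (FD) scheme.** Take $\Sigma^\delta=\delta\mathbb Z^d\cap O$, and let $\partial\Sigma^\delta$ consist of its lattice neighbours outside $O$. Let the finite sets $U^\delta$ increase to a dense subset of $U$ as $\delta\downarrow0$. Put

$$\tau(\xi,u)=\frac{\delta}{\|f(\xi,u)\|_1},\qquad p(\xi,\xi\pm\delta e_i,u)=\frac{\max(\pm f_i(\xi,u),0)}{\|f(\xi,u)\|_1}.\tag{2}$$

Then $V^\delta=R$ on $\partial\Sigma^\delta$, and on $\Sigma^\delta$

$$V^\delta(\xi)=\max_{u\in U^\delta}\Big\{\gamma^{\tau(\xi,u)}\sum_{\xi'}p(\xi,\xi',u)V^\delta(\xi')+\tau(\xi,u)r(\xi,u)\Big\}.\tag{3}$$

**Theorem 1: Convergence of the FD scheme.** *Under Hypotheses 1 and 2, $V$ is continuous in $O$. If moreover $\|f\|_1\ge m_f>0$, the FD scheme is convergent.*

The proof is in Appendix A.

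*Remark.* The bound $m_f$ appears in [Mun98] only for the example, but (2) already needs a condition of this kind. Take $O=(-1,1)$, $f(x)=\frac12-x$, $r=1$ and $R=0$. Then $V$ is constant, whereas $V^\delta(\xi)\ge\delta/|\xi-\frac12|$ is unbounded along suitable grids. The general theorem below does not use this bound.

## 3 Convergence of RL Algorithms

### 3.1 The General Theorem

**Theorem 2 ([Mun98, Theorem 4]).** *Let $V^\delta$ be the solution of any convergent scheme. Assume that the values $V_n^\delta$ have the weak contraction property*

$$\|V_{n+1}^\delta-V^\delta\|_{\Sigma^\delta}\le(1-k_1\delta)\|V_n^\delta-V^\delta\|_{\Sigma^\delta}+e(\delta)\delta,\tag{4}$$

$$\|V_{n+1}^\delta-V^\delta\|_{\partial\Sigma^\delta}\le k_2\delta,\tag{5}$$

*where $k_1,k_2>0$ and $e(\delta)\downarrow0$ as $\delta\downarrow0$. For every compact $\Omega\subset O$ and every $\varepsilon>0$, there is $\Delta>0$ such that each $\delta\le\Delta$ admits an $N$ with*

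$$\|V_n^\delta-V\|_{\Sigma^\delta\cap\Omega}\le\varepsilon\quad\text{for all }n\ge N.$$

**Proof of Theorem 2.** Let $\delta<1/k_1$, $E_n=\|V_n^\delta-V^\delta\|_{\Sigma^\delta}$ and $b=e(\delta)/k_1$. Inequality (4) says exactly that

$$E_{n+1}-b\le(1-k_1\delta)(E_n-b).$$

Iterating and using the triangle inequality gives

$$\|V_n^\delta-V\|_{\Sigma^\delta\cap\Omega}\le\|V^\delta-V\|_{\Sigma^\delta\cap\Omega}+\frac{e(\delta)}{k_1}+(1-k_1\delta)^nE_0.\tag{6}$$

The first two terms total at most $\varepsilon/2$ for all small $\delta$. The third is at most $\varepsilon/2$ for $n\ge\ln(1+2E_0/\varepsilon)/(k_1\delta)$. ∎

*Remark on the quantifiers.* The statement in [Mun98] lists $N$ before $\delta$, but its proof fixes $\Omega$ first and chooses $N$ after $\delta$, as we do. The dependence on $\delta$ is unavoidable. Take $V_n^\delta=V^\delta+(1-k_1\delta)^n$ on $\Sigma^\delta$ and $V_n^\delta=V^\delta$ on the frontier. Then (4) and (5) hold, but for fixed $n$ the error tends to $1$ as $\delta\downarrow0$.

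*Remark on the frontier.* Condition (5) was not used. It matters if the norm on the right of (4) is taken over $\Sigma^\delta\cup\partial\Sigma^\delta$, as in the appendix of [Mun98]. In that case define $E_n$ with this norm and take $b=\max(e(\delta)/k_1,k_2\delta)$. Then $(E_{n+1}-b)^+\le(1-k_1\delta)(E_n-b)^+$, so (6) holds with $b$ as its middle term.

### 3.2 The Model-Based Example

The algorithm of [Mun98] observes a trajectory going from $y$ to $y'$ in time $\theta>0$ under a constant control $u$, where $|y-\xi|$ and $\theta$ are at most a fixed multiple of $\delta$. It sets

$$\tilde f(\xi,u)=(y'-y)/\theta,\qquad\tilde r(\xi,u)=r(y,u).$$

To update $\xi\in\Sigma^\delta$, it evaluates the right side of (3) with $\tilde f,\tilde r,V_n^\delta$ in place of $f,r,V^\delta$. A frontier state $\xi$ receives $R(y)$, where $y$ is an observed exit point within a fixed multiple of $\delta$ from $\xi$.

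Updates may be asynchronous, and the model may change between them. We count iterations from a moment when every pair $(\xi,u)$ has a model and every frontier state has been updated.

**Theorem 3: Convergence of the model-based algorithm.** *Assume Hypotheses 1 and 2 and $\|f\|_1\ge m_f>0$. If each state of $\Sigma^\delta$ is updated infinitely often, the conclusion of Theorem 2 holds.*

This is the convergence assertion of [Mun98, Theorem 5]. We obtain it from the same argument as Theorem 1, without having to establish (4).

## 4 Conclusion

The general convergence theorem reduces to the estimate (6), which holds for any scheme and makes no use of the dynamics. For deterministic dynamics, the convergence of the FD scheme is also elementary, whether its coefficients are exact or learned. We have not treated the convergence of schemes for diffusions, to which Theorem 2 applies once (1) is known.

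## A Convergence of the Exact and Learned FD Schemes

Hypotheses 1 and 2 hold throughout, and $|\cdot|$ is the Euclidean norm.

### A.1 Correction of a Control

**The boundary.** Let $\rho$ be a $\mathcal C^2$, 1-Lipschitz, monotone truncation of the signed distance to $\partial O$, positive in $O$. Along a trajectory, $\rho$ varies at the rate $a(y,u)=\nabla\rho(y)\cdot f(y,u)$. Let $M$ bound $|f|$, and let $L$ be a Lipschitz constant in $y$ for both $f$ and $a$.

By Hypothesis 2, continuity and compactness, there are $c,\ell>0$ such that each closed ball $B$ of radius $\ell$ meeting $\partial O$ has both of the following properties.

- **(In)** Either some $v\in U$ has $a(\cdot,v)\ge c$ on $B$, or all $v\in U$ have $a(\cdot,v)\le-c$ on $B$.
- **(Out)** Either some $v\in U$ has $a(\cdot,v)\le-c$ on $B$, or all $v\in U$ have $a(\cdot,v)\ge c$ on $B$.

Decrease $\ell$ so that $\rho$ is the signed distance within $\ell$ of $\partial O$, and $|\rho|\ge\ell$ elsewhere.

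**Approximate exits.** Fix $x\in O$ and $T>0$. Call $s\in[0,T]$ an *$\eta$-exit time* of $u$ if

- $\rho(x_u(t))\ge-\eta$ for all $t\le s$, and
- either $s=T$ or $\rho(x_u(s))\le\eta$.

In particular, $\min(\sigma_u,T)$ is an $\eta$-exit time for every $\eta\ge0$. A *step control* is a piecewise constant control with finitely many jumps.

**Lemma 1.** *There is a constant $C$ with the following property for all small $\eta>0$. If $s$ is an $\eta$-exit time of a step control $u$, there is a step control $\bar u$ such that*

$$|J(\bar u,\bar s)-J(u,s)|\le C\eta\quad\text{for every }\eta\text{-exit time }\bar s\text{ of }\bar u.$$

**Proof.** The constants in $\mathcal O(\eta)$ and the smallness required of $\eta$ will not depend on $u$ or $s$. Set $A=(1+4M/c)\exp L$ and $\eta_j=A^j\eta$. Fix $h\in(0,1]$ with $LAh<1$ and $4Mh\le\min(\ell,\rho(x))$.

*Construction.* For $j=0,\dots,\lfloor s/h\rfloor$, let $B_j$ be the ball of radius $\ell$ centred at $x_u(jh)$. Stage $j$ of $\bar u$ has two phases.

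1. *Push.* Apply a constant control $v_j$ for a time $4\eta_j/c$. Choose it with $a(\cdot,v_j)\ge c$ on $B_j$ if possible, and arbitrarily otherwise.
2. *Replay.* Apply the portion of $u$ on $[jh,\min(jh+h,s)]$. Write $y(t)$ for the state when time $t$ is being replayed.

Suppose stage $j$ starts within $\eta_j$ of $x_u(jh)$. The push stays within $(1+4M/c)\eta_j$ of that point, and Gronwall's inequality gives $|y(t)-x_u(t)|\le\eta_{j+1}$ during the replay. By induction this holds at every stage.

Since $j\le T/h$, these distances and the total duration of the pushes are $\mathcal O(\eta)$. In particular, stage $j$ stays within $\ell/2$ of the centre of $B_j$.

*The exit is not early.* Let $\theta>0$ be the first time, possibly infinite, at which $\rho(x_{\bar u})\le\eta$. We show that $\theta\ge s-\mathcal O(\eta)$. This is clear if $\theta$ comes after the last stage. Otherwise let $j$ be the first stage containing $\theta$.

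The ball $B_j$ meets $\partial O$. If it did not, its centre would have $\rho\ge\ell$, and we would have $\rho\ge\ell/2$ throughout the stage.

Suppose that $a(\cdot,v_j)\ge c$ on $B_j$. During the push, $\rho$ then increases from a value above $\eta$ and gains at least $4\eta_j$. During the replay, the derivative of $\rho(y(t))-\rho(x_u(t))$ is at least $-LA\eta_j$. Hence

$$\rho(y(t))\ge\rho(x_u(t))-\eta_j+4\eta_j-LAh\eta_j>-\eta+2\eta_j\ge\eta,$$

which contradicts the choice of $j$.

By (In), all controls therefore have $a\le-c$ on $B_j$. Let $t\le\theta$ be the time being replayed at $\theta$, with $t=jh$ during the push. Then $\rho(x_u(t))\le\eta+\eta_{j+1}$. On $[t,\min(t+h,s)]$, the path $x_u$ remains in $B_j$ and has $\rho\ge-\eta$. Thus

$$c\min(h,s-t)\le2\eta+\eta_{j+1}.$$

For small $\eta$ this gives $s-t=\mathcal O(\eta)$, as required. Every $\eta$-exit time $\bar s$ of $\bar u$ is at least $\min(\theta,T)$, so $\bar s\ge s-\mathcal O(\eta)$.

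*The exit is not late.* If $s=T$, then $\bar s\le s$, and we complete $\bar u$ by any constant control. Otherwise $|\rho(x_u(s))|\le\eta$. Then $s>h$, and the ball $B$ of radius $\ell$ about $x_u(s)$ meets $\partial O$.

If all controls had $a\ge c$ on $B$, we would get $\rho(x_u(s-h))\le\eta-ch<-\eta$, which is impossible. So (Out) gives a control $v$ with $a(\cdot,v)\le-c$ on $B$. Apply $v$ after the last stage. It brings $\rho$ below $-\eta$ within a time $\mathcal O(\eta)$, before the state can leave $B$. Hence $\bar s\le s+\mathcal O(\eta)$.

*The reinforcement.* The last stage ends at a time $s^*=s+\mathcal O(\eta)$. The pushes last $\mathcal O(\eta)$ in total, and the replays reproduce $u$ with errors $\mathcal O(\eta)$ in state and time. So $J(\bar u,s^*)=J(u,s)+\mathcal O(\eta)$. Finally, $|\bar s-s^*|=\mathcal O(\eta)$, and $J(\bar u,\cdot)$ is Lipschitz uniformly in $\bar u$. ∎

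### A.2 Convergence of Consistent Chains

Fix $K\ge\max(1,M)$. A *consistent chain* of resolution $\delta\le1$ starts at some $\xi_0\in O$. While $\xi_k\in O$, a policy chooses $u_k\in U^\delta$ from the past. The past and $u_k$ determine a duration $\tau_k$, a rate $r_k$, and a finitely supported law for $\xi_{k+1}$, with expectation $\mathbb E_k$. We require

$$\delta/K\le\tau_k\le K\delta,\qquad|\xi_{k+1}-\xi_k|\le K\delta,$$

$$|\mathbb E_k\xi_{k+1}-\xi_k-\tau_kf(\xi_k,u_k)|\le K\delta^2,\qquad|r_k-r(\xi_k,u_k)|\le K\delta.$$

Let $t_k=\sum_{i<k}\tau_i$. Step $k$ earns $\gamma^{t_k}\tau_kr_k$. At the first $\xi_k\notin O$, the chain stops and earns $\gamma^{t_k}$ times a number within $K\delta$ of $R(\xi_k)$.

The total reinforcement $G$ is bounded uniformly over these chains. The *value* of a chain is $W=\sup\mathbb E\,G$, the supremum being over policies.

**Lemma 2.** *For any sequence of consistent chains with $\delta\to0$ and $\xi_0\to x\in O$, we have $W\to V(x)$.*

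**Proof.** Fix $\varepsilon>0$. By discounting, choose $T$ so that stopping any trajectory or chain at a time at least $T$, and paying $R$ there, changes its reinforcement by at most $\varepsilon$. Then fix $\eta$ small enough for Lemma 1, with $C\eta\le\varepsilon$.

*The chain follows a trajectory.* Take any policy. Let $\nu$ be the first $k$ with $\xi_k\notin O$ or $t_k\ge T$, so that $\nu\le KT/\delta+1$. Put $z(t)=\xi_k$ and $w(t)=u_k$ on $[t_k,t_{k+1})$ for $k<\nu$. Set $z(t_\nu)=\xi_\nu$, and extend $w$ by a constant.

The martingale $m_k=\sum_{i<\min(k,\nu)}(\xi_{i+1}-\mathbb E_i\xi_{i+1})$ satisfies

$$\mathbb E|m_\nu|^2\le(KT/\delta+1)K^2\delta^2=\mathcal O(\delta).$$

By Doob's maximal inequality, the event $\mathcal G=\{\max_k|m_k|\le\delta^{1/3}\}$ has probability $1-\mathcal O(\delta^{1/3})$. On $\mathcal G$, summing the increments gives

$$z(t)=x+\int_0^tf(z,w)\,dt'+o(1)\qquad(t\le t_\nu).$$

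Gronwall's inequality then gives $\sup_{t\le t_\nu}|z(t)-x_w(t)|=o(1)$. Now $z(t)\in O$ for $t<t_\nu$, and $z(t_\nu)\notin O$ if $t_\nu<T$. With $S=\min(t_\nu,T)$, it follows that on $\mathcal G$, far enough along the sequence,

$$S\text{ is an }\tfrac\eta2\text{-exit time of }w,\qquad|G-J(w,S)|\le\varepsilon+o(1).\tag{7}$$

These bounds are uniform over policies and over outcomes in $\mathcal G$.

*Upper bound.* For each outcome in $\mathcal G$, apply Lemma 1 to $(w,S)$, obtaining a control $\bar w$. Then

$$J(w,S)\le J(\bar w,\min(\sigma_{\bar w},T))+\varepsilon\le V(x)+2\varepsilon.$$

Since $G$ is bounded, (7) gives $\limsup W\le V(x)+3\varepsilon$.

*Lower bound.* We use the following consequence of Gronwall's inequality and the uniform continuity of $f$ and $r$ on compact sets. If $s\le T$ and $\int_0^s\operatorname{dist}(u,u')\,dt$ is small, then $\sup_{[0,s]}|x_u-x_{u'}|$ and $|J(u,s)-J(u',s)|$ are small, uniformly in $u,u',s$.

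Take an $\varepsilon$-optimal control from $x$, and let $s$ be the minimum of its exit time and $T$. Step controls are dense for the above distance. So there is a step control $u$ for which $s$ is an $\eta$-exit time and $J(u,s)\ge V(x)-3\varepsilon$. Lemma 1 gives a step control $\bar u$ with

$$J(\bar u,\bar s)\ge V(x)-4\varepsilon\quad\text{for every }\eta\text{-exit time }\bar s\text{ of }\bar u.\tag{8}$$

Let the chain use a point $u_k\in U^\delta$ nearest to $\bar u(t_k)$. Since $\bar u$ has finitely many jumps and values, $\int_0^S\operatorname{dist}(w,\bar u)\,dt=o(1)$ uniformly over outcomes.

On $\mathcal G$, (7) then shows that $S$ is eventually an $\eta$-exit time of $\bar u$, and that $G\ge J(\bar u,S)-\varepsilon-o(1)$. By (8), $\liminf W\ge V(x)-5\varepsilon$. Since $\varepsilon$ was arbitrary, the lemma follows. ∎

### A.3 Proofs of Theorems 1 and 3

**Proof of Theorem 1.** The Euler chain $\xi_{k+1}=\xi_k+\delta f(\xi_k,u_k)$, with $\tau_k=\delta$ and exact reinforcements, is consistent from every starting point $y\in O$. Call its value $W^\delta(y)$. Given $x\in O$ and $\varepsilon>0$, Lemma 2 gives $|W^\delta(y)-V(x)|\le\varepsilon$ for all $y$ near $x$ and all small $\delta$. Letting $\delta\to0$ gives $|V(y)-V(x)|\le\varepsilon$, so $V$ is continuous.

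Consequently, for every compact $\Omega\subset O$,

$$\sup|W-V(\xi_0)|\to0\quad\text{as }\delta\to0,\tag{9}$$

where the supremum is over consistent chains of resolution $\delta$ starting in $\Omega$. Indeed, a sequence violating (9) would have a subsequence with $\xi_0\to x\in\Omega$, contradicting Lemma 2 and the continuity of $V$.

The chain defined by (2) has mean increment exactly $\tau f$. When $\|f\|_1\ge m_f$, it is therefore consistent for a suitable $K$. Its Bellman equation is (3), so its value is $V^\delta(\xi_0)$. Thus (9) gives (1). ∎

**Proof of Theorem 3.** The estimate $\tilde f(\xi,u)$ is an average of $f(\cdot,u)$ over points within $\mathcal O(\delta)$ of $\xi$. Hence $\tilde f=f+\mathcal O(\delta)$, and $\|\tilde f\|_1\ge m_f/2$ for small $\delta$. The learned transitions have mean increment $\tilde\tau\tilde f=\tilde\tau f+\mathcal O(\delta^2)$, and the learned reinforcements have errors $\mathcal O(\delta)$. So all updates satisfy the consistency conditions with a common $K$.

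Fix a run of the algorithm. Let $\hat V_n^\delta$ result from the same updates, models and frontier values, but with initial values $V^\delta$ on $\Sigma^\delta$. Each block of iterations that updates every state multiplies $\|V_n^\delta-\hat V_n^\delta\|_{\Sigma^\delta}$ by at most $\gamma^{\delta/K}$, and no iteration increases it. This difference therefore tends to $0$ as $n\to\infty$.

Now define a chain carrying an iteration index. At $(\xi,m)$ it proceeds as follows.

- If $\xi\in\partial\Sigma^\delta$, it stops with terminal reinforcement $V_m^\delta(\xi)$.
- Otherwise, let $m'<m$ be the last iteration that updated $\xi$, computing $V_{m'+1}^\delta(\xi)$ from $V_{m'}^\delta$. The chain makes one step with the model of that update, and its index becomes $m'$.
- If there is no such iteration, it follows the exact FD chain from then on.

This chain is consistent. By induction on $m$, its value from $(\xi,m)$ is $\hat V_m^\delta(\xi)$. So (9) gives

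$$\limsup_{n\to\infty}\|V_n^\delta-V\|_{\Sigma^\delta\cap\Omega}\le\sup_n\|\hat V_n^\delta-V\|_{\Sigma^\delta\cap\Omega}\longrightarrow0\quad\text{as }\delta\to0.\qquad∎$$
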